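\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Finite Identification and Sharp Complexity of the Spectral Proximal DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Barzilai-Borwein DC algorithm (pBBDCA) of Wu and Sun solves one proximal subproblem per iteration and backtracks on the segment leading to its solution. We determine what this economy costs. Let $K=L\alpha_{\max}$ be the ratio of the largest admissible step size to the classical one. If the smooth term is $C^2$ near the limit and the decrease parameter is suitably bounded, a unit step is eventually accepted in every $O(\log K)$ consecutive iterations. Hence the iterates identify supports and active faces in finite time. This fails for a strongly convex, piecewise quadratic smooth term. Once the line search is monotone, the worst-case number of proximal solves exceeds the bound for the proximal DCA by a factor $\Theta(\log K)$ for quadratic smooth terms and $\Theta(K)$ in general. Backtracking on the proximal parameter gives $\Theta(\log K)$ in both cases. Two modifications of pBBDCA that need no additional evaluations reduce the factor to $\Theta(\log K/\log\log K)$ for all smooth terms.
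\end{abstract}

\paragraph{MSCodes.} 65K05, 49J52, 90C26, 90C30, 90C60

\section{Introduction}
Consider the difference-of-convex (DC) program
\begin{equation}\label{eq:P}
\min_{x\in X}E(x)=f(x)+g_1(x)-g_2(x)
\end{equation}
on a Euclidean space $X$. Here $f$ is convex with an $L$-Lipschitz gradient, $g_1$ is proper, closed and convex, $g_2$ is finite and convex, and $E$ is bounded below. The proximal DC algorithm (pDCA, see \cite{WCP}) linearizes $f$ and $g_2$ and takes a proximal step of size $1/L$. Spectral methods replace $1/L$ by a Barzilai-Borwein (BB) step size \cite{BB}, which may be as large as a safeguard $\alpha_{\max}$. The ratio $K=L\alpha_{\max}$ is usually very large.

A spectral step can be too long, and there are two ways to shorten it. An \emph{arc search}, as in GIST \cite{GIST} and EPDCA \cite{LZ}, reduces the proximal parameter and solves the subproblem again. A \emph{segment search} keeps the proximal point $u^n$ and moves to $x^{n+1}=(1-\lambda_n)x^n+\lambda_nu^n$. Segment search is the basis of the spectral projected gradient method SPG2 \cite{BMR}. Wu and Sun \cite{WS} use it in their algorithm pBBDCA for \eqref{eq:P}, in order to save proximal solves. They prove convergence under the Kurdyka-\L ojasiewicz (KL) property, and on SCAD-regularized least squares they report outputs with nearly the correct number of nonzero entries.

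That last observation calls for an explanation. The point $u^n$ is sparse, but a step with $\lambda_n<1$ only multiplies a spurious entry of $x^n$ by $1-\lambda_n$. The saving of proximal solves is also not evident, since a strongly damped step makes little use of its solve. We therefore ask: \emph{how often does the method accept the proximal point that it has computed, and how many proximal solves does it need in total?}

Existing results leave both questions open. Finite identification is classical for arc searches \cite{Bert} and is well understood for proximal points \cite{BM,DL}. For segment searches, the identification theorems of Lee \cite[Theorems 1 and 2]{Lee} take $\lambda_n=1$ as a hypothesis, while Hager and Zhang \cite{HZ} add a separate active-set phase. The complexity bounds that we know for SPG-type methods rest on the estimate $\lambda_n\gtrsim1/K$ \cite{FLP,LLLSS} and lose a power of $K$. For example, \cite[Proposition 3.2]{LLLSS} gives a factor $K^2$ in the normalization below. We know of no lower bounds on this dependence.

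Our starting point is that, for quadratic $f$, rejection of the unit step forces the next BB step size to shrink by a fixed factor. The BB rule thus carries out an arc search that is spread over several iterations. A related count of failed iterations appears for auto-conditioned methods \cite{LLX,YI}. Their step sizes can never increase, whereas a BB step size can return to $\alpha_{\max}$ at any time. We obtain the following results.
\begin{itemize}
\item \textbf{Unit Steps and Finite Identification.} If $f$ is $C^2$ near the limit, unit steps eventually occur with gaps $O(\log K)$. This gives finite identification for the iterates of pBBDCA and SPG2. It also improves the linear rate of \cite[Theorem 4(i)]{WS} to a superlinear one for KL exponents below $1/2$. For $f\in C^{1,1}$, identification can fail on an open set of starting points.
\item \textbf{Sharp Complexity.} The pDCA reaches residual $\varepsilon$ within $O(L\Delta/\varepsilon^2)$ solves, where $\Delta$ is the initial gap. Table~\ref{tab} gives the exact order of the additional factor paid by each spectral method. In particular, for general $f$ the factor of pBBDCA is exponentially larger than that of the arc search.
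\item \textbf{A Remedy without Additional Evaluations.} With the Armijo test, and with curvature measured at the points tested by the line search, segment search has a strictly smaller worst-case order than arc search. Identification then holds without the $C^2$ assumption.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case overhead in proximal solves (Definition~\ref{def:over}), under Assumptions~\ref{as:par} and~\ref{as:tol}.}\label{tab}
\begin{tabular}{lllcc}
\toprule
Search & Test & Step size rule & Quadratic $f$ & General $f$\\
\midrule
segment (pBBDCA) & norm & BB & $\Theta(\log K)$ & $\Theta(K)$\\
segment & Armijo & BB & $\Theta\bigl(\frac{\log K}{\log\log K}\bigr)$ & $\Theta(K)$\\
segment & norm & trial curvature & $\Theta(\log K)$ & $\Theta(\log K)$\\
segment & Armijo & trial curvature & $\Theta\bigl(\frac{\log K}{\log\log K}\bigr)$ & $\Theta\bigl(\frac{\log K}{\log\log K}\bigr)$\\
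arc & Armijo & BB & $\Theta(\log K)$ & $\Theta(\log K)$\\
\bottomrule
\end{tabular}
\end{table}

These factors are the price of trying the full spectral step size. Backtracking from a fixed multiple of the previous step size has bounded overhead \cite{Nes}, but gives up that step size.

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:id} treats unit steps and identification. The upper bounds for segment search are proved in Section~\ref{sec:up}. Section~\ref{sec:low} contains the lower bounds and the comparison with arc search, and Section~\ref{sec:con} concludes.

\section{The Algorithmic Framework}\label{sec:alg}
\subsection{Line Search Tests and Step Size Rules}
Given $x^n\in\operatorname{dom}g_1$ and $\xi^n\in\partial g_2(x^n)$, put
\begin{gather*}
\varphi_n(d)=\langle\nabla f(x^n)-\xi^n,d\rangle+g_1(x^n+d)-g_1(x^n),\\
d^n(\alpha)=\argmin_d\Bigl\{\varphi_n(d)+\frac{\|d\|^2}{2\alpha}\Bigr\},\qquad
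m_n(\alpha)=-\varphi_n(d^n(\alpha)).
\end{gather*}
We measure criticality by the pDCA residual $r_n=L\|d^n(1/L)\|$, which is used only in the analysis.

\begin{algorithm}[ht]
\caption{Spectral Proximal DC Algorithm with Segment Search}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\operatorname{dom}g_1$, $0<\alpha_{\min}\le\alpha_0\le\alpha_{\max}$ and $\rho,\sigma\in(0,1)$. For $n=0,1,\dots$ do:
\State Choose $\xi^n\in\partial g_2(x^n)$. Set $d^n=d^n(\alpha_n)$, $u^n=x^n+d^n$, $m_n=m_n(\alpha_n)$. Stop if $d^n=0$.
\State Given a tolerance $\nu_n\ge0$, let $\lambda_n$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with
\[
E(x^n+td^n)\le E(x^n)-tp_n+\nu_n.
\]
\State Set $x^{n+1}=x^n+\lambda_nd^n$ and $\alpha_{n+1}=\max\{\alpha_{\min},\min\{\alpha_{\max},1/c_n\}\}$, where $1/0=\infty$.
\end{algorithmic}
\end{algorithm}

It remains to specify $p_n$ and $c_n$ in Algorithm~\ref{alg}. Put $\eta=\sigma/\alpha_{\max}$. The \emph{norm test} uses $p_n=\eta\|d^n\|^2$, and the \emph{Armijo test} \cite{TY} uses $p_n=\sigma m_n$. With $s^n=x^{n+1}-x^n$, define
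\begin{gather*}
\kappa_n=\frac{\langle s^n,\nabla f(x^{n+1})-\nabla f(x^n)\rangle}{\|s^n\|^2},\qquad
\tau_n(t)=\frac{f(x^n+td^n)-f(x^n)-t\langle\nabla f(x^n),d^n\rangle}{t^2\|d^n\|^2/2},\\
\hat\kappa_n=\max\{\tau_n(t):t=1,\rho,\dots,\lambda_n\}.
\end{gather*}
The \emph{BB rule} uses $c_n=\kappa_n$, and the \emph{trial-curvature (TC) rule} uses $c_n=\hat\kappa_n$. The latter needs only values of $f$ that the line search has already computed. The quotient $\tau_n$ at the accepted point is used in \cite{DYY,LLX,YI}; here it is essential to include the rejected points. For quadratic $f$ the two rules coincide.

The algorithm pBBDCA is the norm test with the BB rule and $\nu_n=\omega\|d^n\|^2/(n+1)$, $\omega\in(0,1)$. SPG2 with a fixed backtracking factor is the Armijo test with the BB rule, where $g_1$ is an indicator, $g_2=0$, and $E(x^n)+\nu_n$ is the largest of the last few energies.

\begin{assumption}\label{as:par}
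The parameters satisfy $\alpha_{\min}\le1/L\le\alpha_0$ and $\sigma<1/2$.
\end{assumption}
This assumption is in force throughout. Since $c_n\in[0,L]$, it gives
\begin{equation}\label{eq:alpha}
1/L\le\alpha_{n+1}\le\min\{\alpha_{\max},1/c_n\}.
\end{equation}
We use the notation
\[
q_n=\alpha_n\hat\kappa_n,\qquad \lambda_{\min}=\frac\rho K,\qquad b=\frac32-\sigma,\qquad J=\Bigl\lfloor\frac{\log K}{\log b}\Bigr\rfloor.
\]
Note that $q_n\le K$, $1<b<2(1-\sigma)$ and $b^{J+1}>K$.

\subsection{Basic Estimates}
The first lemma collects standard facts.
\begin{lemma}\label{lem:basic}
The functions $\|d^n(\alpha)\|$ and $m_n(\alpha)$ are nondecreasing in $\alpha$, and $m_n(\alpha)\ge\|d^n(\alpha)\|^2/\alpha$. In particular,
\begin{equation}\label{eq:basic}
\|d^n\|\ge r_n/L,\qquad m_n\ge r_n^2/L,\qquad \eta\|d^n\|^2\le p_n\le\sigma m_n.
\end{equation}
Moreover, for $t\in(0,1]$,
\begin{equation}\label{eq:model}
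E(x^n+td^n)\le E(x^n)-tm_n+\tfrac12t^2\tau_n(t)\|d^n\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $d=d^n(\alpha)$. From $-d/\alpha\in\partial\varphi_n(d)$ and $\varphi_n(0)=0$ we get $m_n(\alpha)\ge\|d\|^2/\alpha$. If $\alpha'<\alpha$ and $d'=d^n(\alpha')$, the minimality of $d$ and $d'$ gives
\[
\frac{\|d\|^2-\|d'\|^2}{2\alpha}\le\varphi_n(d')-\varphi_n(d)\le\frac{\|d\|^2-\|d'\|^2}{2\alpha'}.
\]
This proves both monotonicity claims, and \eqref{eq:basic} follows from $1/L\le\alpha_n\le\alpha_{\max}$. For \eqref{eq:model}, combine the definition of $\tau_n(t)$, the subgradient inequality for $g_2$, and $\varphi_n(td^n)\le t\varphi_n(d^n)$.
\end{proof}

The next lemma links the outcome of the line search to $q_n$.
\begin{lemma}\label{lem:ls}
The line search terminates, and the following hold.
\begin{enumerate}
\item If $\lambda_n<1$, then $q_n>2(1-\sigma)$.
\item $\lambda_n\ge\rho\min\{1,1/q_n\}\ge\lambda_{\min}$ and $\lambda_n\|d^n\|^2\ge\rho r_n^2/L^2$.
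\item If $q_n\le b$, then $\lambda_n=1$ and $E(x^{n+1})\le E(x^n)-r_n^2/(4L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, \eqref{eq:model} and $\nu_n\ge0$, every rejected $t$ satisfies
\begin{equation}\label{eq:rej}
t\tau_n(t)\|d^n\|^2>2(1-\sigma)m_n\ge2(1-\sigma)\|d^n\|^2/\alpha_n.
\end{equation}
As $\tau_n(t)\le L$, no $t\le1/K$ is rejected. If $\lambda_n<1$, then \eqref{eq:rej} with $t=\lambda_n/\rho\le1$ gives $\lambda_nq_n>2\rho(1-\sigma)$ and $\lambda_nL\|d^n\|^2>\rho m_n$. This proves (i), and also (ii) when $\lambda_n<1$. When $\lambda_n=1$, (ii) follows from \eqref{eq:basic}. If $q_n\le b$, then $\lambda_n=1$ by (i), and \eqref{eq:model} gives a decrease of at least $(1-q_n/2)m_n\ge m_n/4$.
\end{proof}

\section{Identification Analysis}\label{sec:id}
In this section either test may be used. Unless stated otherwise, the tolerances $\nu_n\ge0$ are arbitrary and the algorithm does not stop.

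\subsection{Unit steps and finite identification}
\begin{theorem}\label{thm:unit}
\begin{enumerate}
\item Suppose that the TC rule is used or that $f$ is quadratic. Then any $J+1$ consecutive iterations contain one with $q_n\le b$, and hence with $\lambda_n=1$.
\item Suppose that the BB rule is used, $x^n\to x^*$, and $f$ is $C^2$ near $x^*$. Then, from some index on, any $J+1$ consecutive iterations contain one with $\lambda_n=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $c_n=\hat\kappa_n$, so $q_n>b$ implies $\alpha_{n+1}<\alpha_n/b$ by \eqref{eq:alpha}. This cannot happen $J+1$ times in a row, because $\alpha_n\in[1/L,\alpha_{\max}]$ and $b^{J+1}>K$.

(ii) We have $\|d^n\|\le\|s^n\|/\lambda_{\min}\to0$. For large $n$, each of $\kappa_n$ and $\tau_n(t)$ is a weighted average of $\langle\nabla^2f(x)d^n,d^n\rangle/\|d^n\|^2$ over $x\in[x^n,u^n]$. Therefore
\begin{equation}\label{eq:osc}
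|\kappa_n-\hat\kappa_n|\le\max_{x,y\in[x^n,u^n]}\|\nabla^2f(x)-\nabla^2f(y)\|,
\end{equation}
and the right side tends to zero. If $n$ is large and $\lambda_n<1$, Lemma~\ref{lem:ls}(i) gives $\alpha_n\kappa_n>b$. Thus $\alpha_{n+1}<\alpha_n/b$, and we conclude as in (i).
\end{proof}

\begin{definition}[Identifiable set \cite{DL}]
A set $\mathcal M$ is identifiable for $g_1$ at $x^*$ for $v^*$ if, whenever $(u^k,v^k)\to(x^*,v^*)$ with $v^k\in\partial g_1(u^k)$, one has $u^k\in\mathcal M$ for all large $k$.
\end{definition}

\begin{theorem}\label{thm:id}
Let $x^n\to x^*$, and let $g_2$ be differentiable at $x^*$. Suppose that $f$ is $C^2$ near $x^*$ or that the TC rule is used. Let $\mathcal M$ be identifiable for $g_1$ at $x^*$ for $v^*=\nabla g_2(x^*)-\nabla f(x^*)$. Then, from some index on, any $J+1$ consecutive iterates contain a point of $\mathcal M$. If $\mathcal M$ is convex, then $x^n\in\mathcal M$ for all large $n$.
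\end{theorem}
\begin{proof}
The optimality condition for $u^n$ reads
\begin{equation}\label{eq:v}
v^n:=\xi^n-\nabla f(x^n)-d^n/\alpha_n\in\partial g_1(u^n).
\end{equation}
Since $\partial g_2$ is locally bounded and has a closed graph, $\xi^n\to\nabla g_2(x^*)$. Also $d^n\to0$. Hence $(u^n,v^n)\to(x^*,v^*)$, and $u^n\in\mathcal M$ for all large $n$. A unit step gives $x^{n+1}=u^n$, so the first claim follows from Theorem~\ref{thm:unit}. If $\mathcal M$ is convex, then $x^n,u^n\in\mathcal M$ implies $x^{n+1}\in\mathcal M$.
\end{proof}

For $g_1=\mu\|\cdot\|_1$, the subspace $\{x:x_i=0\text{ whenever }|v_i^*|<\mu\}$ is identifiable. In the SCAD model of \cite{WS}, every coordinate of a convergent run with $x_i^*=0$ and $|\partial_if(x^*)|<\mu$ is therefore exactly zero after finitely many iterations. For the indicator of a polyhedron, the face exposed by $v^*$ is identifiable \cite{BM}, which gives finite identification for SPG2. Neither conclusion needs a second-order sufficient condition.

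\begin{remark}
The threshold $1/2$ in Assumption~\ref{as:par} cannot be raised. Take $\sigma>1/2$, $f(x)=x^2/(2\alpha_{\max})$, $g_1=g_2=0$, $\nu_n=0$ and $\alpha_0=\alpha_{\max}$. Then $u^n=0$ is always rejected. The experiments in \cite{WS} use $\eta\alpha_{\max}\approx1$. Such a run is still covered if its step sizes stay below some $\bar\alpha<1/(2\eta)$, because it is then also a run with safeguard $\bar\alpha$. Finally, Theorems~\ref{thm:unit} and~\ref{thm:id} use the step size rule only through \eqref{eq:alpha}. They therefore apply to the short and alternating BB rules as well.
\end{remark}

\subsection{Local convergence}
For nonsmooth $g_1$ and KL exponent $\theta<1/2$, \cite[Theorem 4]{WS} gives a linear rate. Methods that always accept the proximal point converge superlinearly in this case; see, e.g., \cite[Theorem 2.2]{YI}. Recurrent unit steps allow the same argument to be used for pBBDCA.

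\begin{corollary}
Let pBBDCA generate $x^n\to x^*$ with $E(x^n)\to E(x^*)$. Suppose that, near $x^*$, $f$ is $C^2$ and $\nabla g_2$ is Lipschitz. Suppose also that, for some $\bar c>0$,
\[
\dist(0,\partial E(x))\ge\bar c\,(E(x)-E(x^*))^\theta
\]
whenever $\|x-x^*\|$ and $E(x)-E(x^*)>0$ are sufficiently small. If $\theta=0$, the algorithm stops after finitely many iterations. If $0<\theta<1/2$, then $\|x^n-x^*\|\le\exp(-c\gamma^n)$ for large $n$, where $c>0$ and $\gamma=(2\theta)^{-1/(J+1)}>1$.
\end{corollary}
\begin{proof}
Suppose that the algorithm does not stop, and put $\delta_n=E(x^n)-E(x^*)$. For large $n$ we have $\delta_n-\delta_{n+1}\ge\eta\lambda_{\min}\|d^n\|^2/2>0$, so $\delta_n$ decreases to zero and $\|d^n\|=O(\delta_n^{1/2})$. By \eqref{eq:v}, the vector $v^n+\nabla f(u^n)-\nabla g_2(u^n)\in\partial E(u^n)$ has norm $O(\|d^n\|)$. Each late unit step thus satisfies $\delta_{n+1}^\theta\le C\delta_n^{1/2}$. For $\theta=0$ this contradicts Theorem~\ref{thm:unit}. Otherwise that theorem gives $\delta_{n+J+1}\le C'\delta_n^{1/(2\theta)}$ for all large $n$, whence $\delta_n\le\exp(-c'\gamma^n)$ with $c'>0$. Finally, $\|x^n-x^*\|=O(\sum_{k\ge n}\delta_k^{1/2})$.
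\end{proof}

\subsection{Failure without second derivatives}
\begin{proposition}\label{prop:fail}
Use the BB rule with $0\le\nu_n\le\|d^n\|^2$, and fix $\rho,\sigma,\alpha_0,\alpha_{\max}$. There is a strongly convex, piecewise quadratic $f\in C^{1,1}(\mathbb R^3)$, independent of $\alpha_{\min}$, with the following property. For $g_1(x)=|x_3|$, $g_2=0$ and a suitable $x^0$, one has $\lambda_n=\rho$ for all $n$, and the iterates converge to the minimizer $0$ without ever meeting the identifiable subspace $\{x_3=0\}$. If $\alpha_0=\alpha_{\max}$, this holds for an open set of starting points.
\end{proposition}
\begin{proof}
Write $\alpha=\alpha_0$, choose $\gamma\in(\sqrt{1-\rho},1)$, and set
\[
a_1=\frac{1-\gamma}{\rho\alpha},\qquad a_2=\frac{1+\gamma}{\rho\alpha},\qquad a_3=\frac1\alpha.
\]
Since $a_1<1/\alpha<a_2$, there is $c>0$ with $(a_1^3+a_2^3c^2)/(a_1^2+a_2^2c^2)=1/\alpha$. Let
\[
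C=\{x:|x_2|\le cx_1\},\qquad f(x)=\frac12\sum_{i=1}^3a_ix_i^2+\frac\Lambda2\dist^2(x,C).
\]
Here $v^*=0$, so $\{x_3=0\}$ is identifiable. We show by induction that, for large $\Lambda$ and $x^0=(1,c,1)$,
\[
\alpha_n=\alpha,\qquad x^n=\bigl(\gamma^n,(-\gamma)^nc,(1-\rho)^n\bigr)\in C.
\]
At this point $u^n=((1-\alpha a_1)x_1^n,(1-\alpha a_2)x_2^n,0)$. As $0<1-\alpha a_1<\gamma<\alpha a_2-1$, we have $\dist(u^n,C)=\gamma^n\dist(u^0,C)>0$. Since $1-\rho<\gamma^2$, we also have $E(x^n)\le\gamma^{2n}E(x^0)$ and $\nu_n\le\gamma^{2n}\|d^0\|^2$. The quantities $u^0$, $d^0$ and $E(x^0)$ do not depend on $\Lambda$, so we may fix $\Lambda$ with
\[
\tfrac\Lambda2\dist^2(u^0,C)>E(x^0)+\|d^0\|^2.
\]
Then $E(u^n)>E(x^n)+\nu_n$, and $t=1$ is rejected.

The point $x^n+\rho d^n$ is the claimed $x^{n+1}$ and lies in $C$. Hence $\tau_n(\rho)$ is the Rayleigh quotient of $\diag(a_1,a_2,a_3)$ at $d^n$, which equals $1/\alpha$ by the choice of $c$ and $a_3$. Thus \eqref{eq:rej} fails for $t=\rho$, this step is accepted, and $\kappa_n=1/\alpha$. This completes the induction.

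If $x^0$ lies in the interior of $C$ and is close to $(1,c,1)$, the strict inequalities persist and the Rayleigh quotient is at most $1/\alpha$. For $\alpha=\alpha_{\max}$ the same induction applies.
\end{proof}

\section{Complexity Analysis}\label{sec:up}
From now on we consider the monotone regime of the line search.
\begin{assumption}\label{as:tol}
The tolerances satisfy $0\le\nu_n\le\lambda_{\min}p_n/2$ for all $n$.
\end{assumption}
For pBBDCA this holds once $n+1\ge2\omega/(\eta\lambda_{\min})$. If $\omega$ is small, it holds from the start. Otherwise the upper bounds below apply with that iterate in the role of $x^0$. The assumption gives
\begin{equation}\label{eq:dec}
E(x^n)-E(x^{n+1})\ge\lambda_np_n/2.
\end{equation}

\begin{definition}[Overhead]\label{def:over}
Let $\Delta=E(x^0)-\inf E$ and $Z=L\Delta/\varepsilon^2$. Let $N(\varepsilon)$ be the number of proximal solves used to produce the first iterate with $r_n<\varepsilon$. For fixed $\rho,\sigma,K$, the overhead of a method on a class of problems is
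\[
\limsup_{z\to\infty}\ \frac1z\sup\{N(\varepsilon):Z\le z\},
\]
where the supremum is over all $\varepsilon>0$ and all admissible runs on problems of the class with $L\alpha_{\max}=K$. Orders of growth refer to $K\to\infty$ with $\rho$ and $\sigma$ fixed.
\end{definition}
The pDCA lowers the energy by at least $r_n^2/(2L)$ per solve, so its overhead is at most $2$. The next theorem requires no smoothness of $g_1$ or $g_2$.

\begin{theorem}\label{thm:up}
Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item For either test and either rule, $N(\varepsilon)\le2KZ/(\sigma\rho)$.
\item If the TC rule is used or $f$ is quadratic, then $N(\varepsilon)\le(J+1)(4Z+1)$.
\item If in addition the Armijo test is used, then $N(\varepsilon)\le T_K\bigl(2Z/(\sigma\rho)+1\bigr)$. Here $T_K\sim\log K/\log\log K$ is the least positive integer $T$ with $T^T\ge K$.
\item If the BB rule is used and $\nabla^2f$ is $M$-Lipschitz, then
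\[
N(\varepsilon)\le(2J+2)(4Z+C_0M^2\Delta+1),\qquad C_0=\frac{2\alpha_{\max}^2}{\eta\lambda_{\min}(b-\sqrt b)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We consider the iterations $n<N(\varepsilon)$. They satisfy $r_n\ge\varepsilon$, none of them increases $E$, and together they lower $E$ by at most $\Delta$.

(i) By \eqref{eq:dec}, \eqref{eq:basic} and Lemma~\ref{lem:ls}(ii), each iteration lowers $E$ by at least $\eta\rho\varepsilon^2/(2L^2)=\sigma\rho\varepsilon^2/(2KL)$.

(ii) By Theorem~\ref{thm:unit}(i) and Lemma~\ref{lem:ls}(iii), each block of $J+1$ iterations lowers $E$ by at least $\varepsilon^2/(4L)$.

(iii) By \eqref{eq:alpha}, $\alpha_{n+1}/\alpha_n\le1/q_n$. Lemma~\ref{lem:ls}(ii) therefore gives
\[
\lambda_n\ge\rho\min\{1,\alpha_{n+1}/\alpha_n\}.
\]
Over a block of $T=T_K$ iterations, the product of the ratios $\alpha_{n+1}/\alpha_n$ is at least $1/K$. Either one of them is at least $1$, or all are below $1$ and their sum is at least $TK^{-1/T}\ge1$ by the arithmetic-geometric mean inequality. In both cases $\sum\lambda_n\ge\rho$ over the block. Since $p_n=\sigma m_n\ge\sigma\varepsilon^2/L$, the block lowers $E$ by at least $\sigma\rho\varepsilon^2/(2L)$.

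(iv) Call $n$ exceptional if $\alpha_{\max}M\|d^n\|>b-\sqrt b$. By \eqref{eq:dec} and \eqref{eq:basic}, there are at most $C_0M^2\Delta$ such indices. If $n$ is not exceptional and $q_n>b$, then \eqref{eq:osc} gives $\alpha_n\kappa_n>\sqrt b$, so $\alpha_{n+1}<\alpha_n/\sqrt b$. Each block of $2J+2$ iterations thus contains an exceptional index or one with $q_n\le b$. There are at most $4Z$ indices of the latter kind.
\end{proof}

\section{Sharpness of the Complexity Bounds}\label{sec:low}
We show that the orders in Theorem~\ref{thm:up}(i)--(iii) are attained, even when all components are smooth.

\begin{theorem}\label{thm:low}
There are $K_0,C>0$, depending only on $\rho$, with the following property. Let $K\ge K_0$, $N\ge1$, $L=1$ and $\alpha_0=\alpha_{\max}=K$. In each case below, there is an instance of \eqref{eq:P} with $E$ coercive and semialgebraic and with $8$-Lipschitz gradients $\nabla g_1,\nabla g_2$, on which Algorithm~\ref{alg} satisfies
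\[
r_n\ge\tfrac12\quad\text{and}\quad\|\nabla E(x^n)\|\ge1\quad(0\le n<N),\qquad\text{while}\qquad\Delta\le C\Bigl(\frac N{\Phi(K)}+1\Bigr).
\]
\begin{enumerate}
\item BB rule, either test, $X=\mathbb R^3$: $\Phi(K)=K$.
\item Quadratic $f$, norm test: $\Phi(K)=\log K$.
\item Quadratic $f$, Armijo test: $\Phi(K)=\log K/\log\log K$.
\end{enumerate}
\end{theorem}
Taking $\varepsilon=1/2$ and $N\to\infty$ shows that the overhead is at least $\Phi(K)/(4C)$. Together with Theorem~\ref{thm:up}, this proves the first four rows of Table~\ref{tab}.

All three instances have $x^0=0$ and $g_1(x)=\frac12\langle Hx,x\rangle$ with $H\succeq0$. Consequently,
\begin{equation}\label{eq:dH}
d^n(\alpha)=-(H+\alpha^{-1}I)^{-1}\nabla E(x^n),\qquad m_n=-\langle\nabla E(x^n),d^n\rangle-\tfrac12\langle Hd^n,d^n\rangle.
\end{equation}
By Assumption~\ref{as:tol}, a trial step $t\ge\lambda_{\min}$ with $E(x^n+td^n)\ge E(x^n)$ is always rejected.

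\subsection{General smooth terms}
The iterates will zigzag in a thin corridor. Its walls cause the rejections, but the BB rule measures curvature only inside it.

\begin{proof}[Proof of Theorem~\ref{thm:low}(i)]
Let $C_\rho=4240/(1-\rho)^2$ and $K\ge C_\rho$. Let $\lambda$ be the smallest power of $\rho$ with $\lambda\ge C_\rho/K$. Put $H=\diag(0,1/K,1)$, $c=(K^{-1/2},K^{-1/2},1)$ and
\begin{align*}
d&=(H+K^{-1}I)^{-1}c=\bigl(\sqrt K,\ \sqrt K/2,\ K/(K+1)\bigr),\\
d'&=(H+2K^{-1}I)^{-1}c=\bigl(\sqrt K/2,\ \sqrt K/3,\ K/(K+2)\bigr).
\end{align*}
Define $x^1,\dots,x^N$ by the alternating steps $\lambda d,\lambda d',\lambda d,\dots$, and let $S=\operatorname{conv}\{x^0,\dots,x^N\}$. With $a=(2,-3,0)$, set $A=8K^{-2}\|d\|^2aa^\top$. Since $\langle a,d\rangle=\sqrt K/2$, $\langle a,d'\rangle=0$ and $\|d\|^2\le2K$, we have
\begin{equation}\label{eq:A}
\langle Ad,d\rangle=(2/K)\|d\|^2,\qquad Ad'=0,\qquad\|A\|\le208/K\le1/2.
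\end{equation}
Take
\[
f(x)=\tfrac12\langle Ax,x\rangle+\tfrac14\dist^2(x,S),\qquad g_2(x)=\tfrac12\langle(A+H)x,x\rangle+\langle c,x\rangle.
\]
Then $\nabla f$ is $1$-Lipschitz, $E(x)=-\langle c,x\rangle+\frac14\dist^2(x,S)$, and $\nabla E=-c$ on $S$.

We claim that the algorithm produces the points $x^n$, with $\alpha_n$ alternating between $K$ and $K/2$. By \eqref{eq:dH}, these step sizes give the directions $d$ and $d'$. By \eqref{eq:A}, the steps $\lambda d$ and $\lambda d'$ inside $S$ give the next step sizes $K/2$ and $K$. It remains to check the line search. The step $t=\lambda$ lowers $E$ by $\lambda\langle c,d^n\rangle\ge\lambda m_n$ and passes the test.

For $w=(5,-9,0)$ we have $\langle w,d\rangle=-\langle w,d'\rangle=\sqrt K/2$. Hence $S$ lies in the slab $0\le\langle w,x\rangle\le\lambda\sqrt K/2$, and each step crosses this slab exactly. For $t\ge\lambda/\rho$, using $\|w\|^2=106$ and $t-\lambda\ge(1-\rho)t$, we obtain
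\[
\tfrac14\dist^2(x^n+td^n,S)\ge\frac{(1-\rho)^2t^2K}{1696}\ge\frac52t\ge t\langle c,d^n\rangle.
\]
All these $t$ are rejected, which proves the claim.

The third component of $d^n(1)$ is $1/2$, so $r_n\ge1/2$, and $\|c\|\ge1$. Finally,
\[
E(x)\ge\min_SE-\|c\|\dist(x,S)+\tfrac14\dist^2(x,S)\ge E(x^N)-\|c\|^2.
\]
Thus $E$ is coercive and $\Delta\le\frac52\lambda N+2$, where $\lambda<C_\rho/(\rho K)$.
\end{proof}

\subsection{Quadratic smooth terms}
We will prescribe a trajectory and then construct $g_2$. The tool is a variant of smooth interpolation \cite{THG} with control of the infimum, as in \cite{DS}. For $B\succ0$, write $|x|^2=\langle Bx,x\rangle$ and $|v|_*^2=\langle B^{-1}v,v\rangle$.

\begin{lemma}\label{lem:interp}
Suppose that finitely many triples $(y^i,E_i,w^i)$ satisfy, for all $i,j$,
\begin{equation}\label{eq:interp}
|w^i-w^j|_*\le|y^i-y^j|,\qquad E_i-E_j-\langle w^j,y^i-y^j\rangle\le\tfrac14|y^i-y^j|^2.
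\end{equation}
Then there is a convex semialgebraic $G$ with an $8\|B\|$-Lipschitz gradient such that $E=\frac12|\cdot|^2-G$ is coercive and
\[
E(y^i)=E_i,\qquad\nabla E(y^i)=w^i,\qquad\inf E\ge\min_i\bigl(E_i-\tfrac12|w^i|_*^2\bigr).
\]
\end{lemma}
\begin{proof}
Put $z^i=y^i-B^{-1}w^i$, $h_i=E_i-\frac12|w^i|_*^2$ and
\[
Q_i(x)=h_i+\tfrac12|x-z^i|^2=E_i+\langle w^i,x-y^i\rangle+\tfrac12|x-y^i|^2.
\]
For $\pi$ in the unit simplex, let $z_\pi=\sum_j\pi_jz^j$ and $V(\pi)=\sum_j\pi_j|z^j-z_\pi|^2$. Define
\[
E(x)=\min_\pi\Bigl\{\sum_j\pi_jQ_j(x)-\tfrac1{16}V(\pi)\Bigr\}
=\min_\pi\Bigl\{\sum_j\pi_jh_j+\tfrac12|x-z_\pi|^2+\tfrac7{16}V(\pi)\Bigr\}.
\]
The second form shows that $E$ is semialgebraic, coercive and at least $\min_jh_j$. It also gives
\[
G(x)=\max_\pi\Bigl\{\langle Bz_\pi,x\rangle-\tfrac1{16}|z_\pi|^2-\sum_j\pi_j\bigl(h_j+\tfrac7{16}|z^j|^2\bigr)\Bigr\}.
\]
In the inner product $\langle B\cdot,\cdot\rangle$, this is the conjugate of $\frac1{16}|\cdot|^2$ plus a polyhedral convex function. Hence $G$ is convex and $8$-smooth for $|\cdot|$, and so $8\|B\|$-smooth for $\|\cdot\|$.

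By \eqref{eq:interp}, $Q_j(y^i)-E_i\ge\frac14|y^i-y^j|^2\ge\frac1{16}|z^i-z^j|^2$. Since $V(\pi)\le\sum_j\pi_j|z^j-z^i|^2$, we get $E(y^i)\ge E_i$. On the other hand, $E\le Q_i$ everywhere and $Q_i(y^i)=E_i$. Thus $E$ and $Q_i$ have the same value and the same gradient at $y^i$.
\end{proof}

The trajectory consists of cycles. In each cycle the step size decreases geometrically while little progress is made. One step along the kernel of $\nabla^2f$ then resets it to $\alpha_{\max}$.

\begin{proof}[Proof of Theorem~\ref{thm:low}(ii) and (iii)]
For the norm test let $\lambda=1$. For the Armijo test let $\lambda$ be the largest power of $\rho$ not exceeding $1/\log K$. Put
\[
R=\frac{256}{(1-\rho)^2\lambda},\qquad T=\Bigl\lfloor\frac{\log(K/2)}{\log R}\Bigr\rfloor.
\]
For large $K$ we have $1\le T\le\log K$, $T=\Theta(\Phi(K))$ and $\lambda\ge\lambda_{\min}$.

\textbf{Step 1: the trajectory.} Let $k(n)=n\bmod(T+1)$, $\alpha_n=KR^{-k(n)}\in[2,K]$ and $\zeta_n=\alpha_n/(1+\alpha_n)\in[2/3,1)$. Call $n<N$ \emph{slow} if $k(n)<T$, and a \emph{reset} otherwise. Let $X$ have an orthonormal basis consisting of a vector $e$ and one vector $e_n$ for each slow $n$. Take $H=ee^\top$, and prescribe the following data:
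\[
\begin{array}{c|cccc}
&\nabla E(x^n)&d^n&\lambda_n&E(x^n)-E(x^{n+1})\\\hline
\text{slow}&-e-\alpha_n^{-1/2}e_n&\zeta_ne+\alpha_n^{1/2}e_n&\lambda&\lambda p_n\\
\text{reset}&-e&\zeta_ne&1&\zeta_n
\end{array}
\]
Here $x^{n+1}=x^n+\lambda_nd^n$, $E(x^0)=0$ and $\nabla E(x^N)=-e$. The directions agree with \eqref{eq:dH}. That formula also determines $m_n\le3/2$, and hence $p_n<1$. For slow $n$ and $t\in\{1,\rho,\rho^2,\dots\}$ with $t>\lambda$, prescribe the value $E(x^n)$ and the gradient $-e$ at the trial point $x^n+td^n$. Let
\[
f(x)=\frac12\sum_{n\text{ slow}}a_n\langle x,e_n\rangle^2,\qquad a_n=\frac{R\|d^n\|^2}{\alpha_n^2}.
\]
For slow $n$ we have $\alpha_n\le\|d^n\|^2\le2\alpha_n$, so $R/\alpha_n\le a_n\le2/\alpha_{n+1}\le1$. Thus $\nabla f$ is $1$-Lipschitz, and $f+g_1=\frac12|\cdot|^2$ for a matrix $B\succ0$ with $\|B\|=1$.

Suppose that some $g_2$ realizes these data. At a slow iteration, all $t>\lambda$ are rejected, $t=\lambda$ is accepted, and $\kappa_n=a_n\alpha_n/\|d^n\|^2=1/\alpha_{n+1}$. At a reset, $t=1$ is accepted because $\zeta_n\ge m_n$, and $\kappa_n=0$ gives $\alpha_{n+1}=K$. The algorithm therefore follows the prescribed trajectory. Moreover, $r_n\ge\langle d^n(1),e\rangle=1/2$ and $\|\nabla E(x^n)\|\ge1$.

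\textbf{Step 2: existence of $g_2$.} Enumerate the data as $(y^i,E_i,w^i)$. Condition \eqref{eq:interp} is unchanged when a linear function is added, so we verify it for $\tilde E_i=E_i+\langle e,y^i\rangle$ and $\tilde w^i=w^i+e$. Since $a_n\alpha_n\ge R$,
\begin{equation}\label{eq:w}
|\tilde w^i|_*\le R^{-1/2}\le\sqrt\lambda/16.
\end{equation}
Join consecutive data points on each segment $[x^n,x^n+d^n]$ by an edge. The resulting graph is a tree. A reset edge has $|\cdot|$-length at least $2/3$, and $\tilde E$ has equal values at its ends.

Consider a slow edge whose far end is $x^n+td^n$. It covers a parameter interval of length at least $(1-\rho)t$, and $t\ge\lambda$. The $|\cdot|$-length $\ell$ of its $e_n$-component therefore satisfies
\[
\ell^2\ge(1-\rho)^2t^2a_n\alpha_n\ge256t^2/\lambda\ge256t\ge256\lambda.
\]
Along this edge, $\tilde E$ changes by at most $t\zeta_n+\lambda p_n\le2t\le\ell^2/128$.

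Now fix $i\ne j$, put $\delta=|y^i-y^j|$, and follow the path from $y^i$ to $y^j$ in the tree. Its edges with the same index $n$ have the same orientation, and different $e_n$ are $B$-orthogonal to each other and to $e$. Hence $\delta^2\ge\sum\ell^2$, where the sum is over the slow edges of the path. It follows that $|\tilde E_i-\tilde E_j|\le\delta^2/128$. A path without slow edges is a single reset edge, so in all cases $\delta\ge\min\{16\sqrt\lambda,2/3\}\ge\frac23\sqrt\lambda$. By \eqref{eq:w}, both $|\tilde w^i|_*$ and $|\tilde w^j|_*$ are at most $\delta/8$. Consequently,
\[
|\tilde w^i-\tilde w^j|_*\le\frac\delta4,\qquad
\tilde E_i-\tilde E_j-\langle\tilde w^j,y^i-y^j\rangle\le\frac{\delta^2}{128}+\frac{\delta^2}8\le\frac{\delta^2}4.
\]
Lemma~\ref{lem:interp} now provides $g_2=G$. The smallest prescribed value is $E(x^N)$, and $|w^i|_*^2\le2$. Thus $\inf E\ge E(x^N)-1$.

\textbf{Step 3: the initial gap.} Consider the slow iterations of one cycle. For the norm test they lower $E$ by
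\[
\frac\sigma K\sum\|d^n\|^2\le2\sigma\sum_{k\ge0}R^{-k}\le2.
\]
For the Armijo test they lower $E$ by at most $T\lambda\le1$. The reset contributes less than $1$. Therefore $\Delta\le3\lceil N/(T+1)\rceil+1\le3N/T+4$.
\end{proof}

\subsection{Comparison with arc search}
The monotone arc search starts from the BB step size $\alpha_n$ and tries $\alpha=\alpha_n,\rho\alpha_n,\dots$ until
\[
E(x^n+d^n(\alpha))\le E(x^n)-\sigma m_n(\alpha).
\]
It then sets $x^{n+1}=x^n+d^n(\alpha)$. Each trial costs one proximal solve.

\begin{proposition}
The overhead of the arc search is $\Theta(\log K)$, both for quadratic and for general $f$.
\end{proposition}
\begin{proof}
As in \eqref{eq:model}, every $\alpha\le1/L$ passes the test. An iteration thus costs at most $2+\log K/\log(1/\rho)$ solves, and the accepted $\alpha$ is at least $\rho/L$. With $\bar d=d^n(1/L)$, Lemma~\ref{lem:basic} and the minimality of $d^n(\rho/L)$ give
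\[
m_n(\alpha)\ge m_n(\rho/L)\ge-\varphi_n(\rho\bar d)-\tfrac12\rho L\|\bar d\|^2\ge\frac{\rho r_n^2}{2L}.
\]
So at most $2Z/(\sigma\rho)$ iterations are needed, which proves the upper bound.

For the lower bound, let $L=1$ and $\alpha_0=\alpha_{\max}=K\ge80/(1-\rho)^2$. Let $\beta$ be the smallest number of the form $K\rho^k$ with $\beta\ge80/(1-\rho)^2$. On $\mathbb R^2$, take
\[
f(x)=\frac{(x_1-2x_2)^2}{10},\qquad g_1(x)=\frac{x_2^2}{2\beta}+\iota(x),\qquad g_2(x)=\frac{x_2^2}{2\beta}+x_1+x_2,
\]
where $\iota$ is the indicator of $\{\|x\|_\infty\le N\beta+K\}$. At $x^n=n\beta(1,1/2)$ with $n<N$, we have $d^n(\alpha)=(\alpha,\alpha\beta/(\alpha+\beta))$ for $\alpha\le K$. In particular, $r_n\ge1$. For $\beta/\rho\le\alpha\le K$,
\[
E(x^n+d^n(\alpha))-E(x^n)\ge\frac{\alpha^2}{10}\Bigl(\frac{\alpha-\beta}{\alpha+\beta}\Bigr)^2-2\alpha\ge\frac{(1-\rho)^2\alpha^2}{40}-2\alpha\ge0,
\]
so the trial fails. The trial $\alpha=\beta$ lowers $E$ by $3\beta/2\ge m_n(\beta)$ and leads to $x^{n+1}$. Then $\kappa_n=0$ and $\alpha_{n+1}=K$. The first $N$ iterations therefore cost at least $N\log(K/\beta)/\log(1/\rho)$ solves, while $\Delta\le2(N\beta+K)$. Since $\beta$ is bounded in terms of $\rho$, taking $\varepsilon=1$ and $N\to\infty$ completes the proof.
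\end{proof}

\section{Conclusion}\label{sec:con}
The behavior of a spectral method with one proximal solve per iteration depends on whether its next step size reflects the curvature that caused a rejection. For quadratic $f$, and locally for $C^2$ functions, the BB rule has this property. The results are recurrent unit steps, finite identification and a logarithmic dependence on $L\alpha_{\max}$. For $C^{1,1}$ functions all three can fail, and the trial-curvature rule restores them. The complexity statements count proximal solves in the worst case and do not predict typical running times. They also leave open the initial nonmonotone phase of pBBDCA and the extrapolated variants of \cite{WS}.

\end{document}
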